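\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}
\usepackage{booktabs}
\usepackage[round]{natbib}

\allowdisplaybreaks
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsk}{\boldsymbol{\kappa}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\dustd}{\mathbb{U}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\plog}{\mathrm{polylog}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\emptyset}{\varnothing}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Estimating the union of Gaussian rare events\\ faster than the Monte Carlo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

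\begin{document}
\maketitle

\begin{abstract}
We study the probability $\mu$ that a Gaussian vector in $\real^d$ falls in at least one of $J$ half-spaces.
Owen, Maximov and Chertkov showed that the ALOE importance sampler, which spends $O(nJd)$ operations on $n$ samples, is unbiased with variance at most $\mu(\bar\mu-\mu)/n$, where $\bar\mu$ is the union bound.
We give an unbiased estimator with the same order of cost and variance at most $\mu(\bar\mu-\mu)/n^{1+\theta}$.
Here $\theta=c/(\log J\log d)$ for an absolute constant $c>0$, and nothing is assumed about the angles or the thresholds.
Relative error $\epsilon$ then costs $O(\epsilon^{-2+\theta})$ operations, plus a quasi-polynomial term that does not involve $\epsilon$.
By comparison, the algorithm of Karp, Luby and Madras costs $O(Jd\epsilon^{-2})$, and the known quasi-Monte Carlo bounds for discontinuous integrands improve the exponent only by order $1/d$.
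The estimator adds pairs of points from two digital nets, and counts the pairs that cause a failure without looking at each of them.
The constants are large, so the result concerns complexity and is not a practical proposal.
\end{abstract}

\section{Introduction}

This paper is about the amount of computation needed to estimate
\begin{equation}\label{eq:problem}
\mu=\Pr\bigl(\cup_{j=1}^JH_j\bigr),\quad H_j=\{\omega_j^\tran\bsx\ge\tau_j\},\quad \bsx\sim\dnorm(0,I_d),
\end{equation}
to a small relative error.
The problem arises in the reliability of power grids, where each $H_j$ is the violation of one operating limit.
There $d$ can be in the hundreds and $J$ in the thousands, so the constraints are far from linearly independent, and $\mu$ can be extremely small.

\cite{omc} analyze an importance sampler for~\eqref{eq:problem} that they call ALOE.
It descends from \cite{kl} and was applied to Gaussian fields by \cite{abl}.
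Their main theorem says that ALOE is unbiased and that its variance from $n$ samples is at most $\mu(\bar\mu-\mu)/n$, where $\bar\mu=\sum_j\Pr(H_j)$.
In the worst case, relative error $\epsilon$ costs $O(J^2d\epsilon^{-2})$ operations.
The self-adjusting algorithm of \cite{klm} reduces that to $O(Jd\epsilon^{-2})$.
It makes $O(J\epsilon^{-2})$ queries, and \cite{blnrw} prove that this many are necessary when the events are available only through their probabilities, conditional samples and membership tests.

We show that Gaussian half-spaces allow a better rate, with an exponent that deteriorates only logarithmically in the size of the problem.
Section~\ref{sec:gaussian} states the result and describes the estimator.
Theorem~\ref{thm:main} replaces $n$ by $n^{1+\theta}$ in the ALOE bound, at the same order of cost, with $\theta=c/(\log J\log d)$.
Corollary~\ref{cor:eps} improves on the Karp--Luby--Madras cost, and shows that for small $\epsilon$ the cost is $O(\epsilon^{-2+\theta})$, with no factor of $J$ or $d$.
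Section~\ref{sec:properties} gives the sampling properties from which these results follow.
Section~\ref{sec:comparisons} compares them with other methods and Section~\ref{sec:discussion} discusses their limits.
The longer proofs are in the Appendix.
The rest of this section explains the idea and its sources.

If $\bsz$ and $\bsz'$ are independent standard Gaussian vectors, then $(\bsz+\bsz')/\sqrt2$ is another one.
So $t$ draws of each give $t^2$ sample points.
Each linear constraint becomes a comparison between a number that depends on $\bsz$ and a number that depends on $\bsz'$.
We use this to count the failing pairs in far fewer than $t^2$ operations.
That alone gains nothing, because reusing the draws leaves a variance of order $1/t$.
However, the offending part of the variance involves only the average of the integrand over one of the two summands.
This average is a very smooth function, although the integrand is an indicator.
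Taking the summands from large digital nets, and pairing them in batches of $t$, makes that part negligible.
The pairs are then as good as independent samples, up to a constant factor.

Recombining draws goes back to the U-statistics of \cite{hoef}.
\cite{kcj} develop it as a Monte Carlo method, and \cite{kz} use orthogonal arrays to choose which combinations to evaluate.
Our nets are standard objects, obtained by the Gilbert--Varshamov argument; see \cite{dp}, and see \cite{kup} for cubature rules built from codes.

The counting step adapts the algorithm of \cite{cw} for counting orthogonal Boolean vectors, which builds on \cite{awy}.
It uses the random parities of \cite{raz} and \cite{smol}, modulus amplification as in \cite{bt}, and the rectangular matrix multiplication of \cite{copp}.
To handle real numbers we use the separation of frequent and infrequent values due to \cite{mat}; see also \cite{wil}.
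What is new here is the reduction of a Gaussian probability to such a count with no loss in the order of the variance, and the rate that results.

\section{Gaussian case}\label{sec:gaussian}

In~\eqref{eq:problem} the $\omega_j$ are unit vectors and the $\tau_j$ are arbitrary real numbers.
Write $P_j=\Phi(-\tau_j)$, so that $\bar\mu=\sum_jP_j$ and $\mu\le\bar\mu\le J\mu$.
We take $2\le d\le J$, which Section~\ref{sec:general} shows is no restriction.
Logarithms are to base $2$, and all implied constants are absolute.

We count operations in the usual idealized way.
One operation is a step of real arithmetic, a square root, a comparison, an evaluation of $\Phi$ or $\Phi^{-1}$, a draw from $\dustd(0,1)$, or a memory or integer operation on words of $O(\log(nJ))$ bits.
All preprocessing is included in the count.

ALOE chooses $j$ with probability $P_j/\bar\mu$, draws $\bsx$ conditionally on $H_j$, and records $\bar\mu/S(\bsx)$, where $S(\bsx)$ is the number of half-spaces containing $\bsx$.
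The average $\hat\mu_{\mathrm{ALOE}}$ of $n$ such values costs $O(nJd)$ operations.
Theorem 1 of \cite{omc} gives
\begin{equation}\label{eq:aloe}
\e(\hat\mu_{\mathrm{ALOE}})=\mu\quad\text{and}\quad\var(\hat\mu_{\mathrm{ALOE}})\le\frac{\mu(\bar\mu-\mu)}n.
\end{equation}
Our main result improves the rate in~\eqref{eq:aloe}.

\begin{theorem}\label{thm:main}
There are absolute constants $0<c\le1/3$ and $C\ge1$ with the following property. Let
$$\theta=\frac c{\log J\,\log d}\quad\text{and}\quad n_0=J^{C\log d}.$$
There is a randomized algorithm which, given the half-spaces and any $n\ge1$, returns $\hat\mu$ with
\begin{equation}\label{eq:main}
\e(\hat\mu)=\mu\quad\text{and}\quad\var(\hat\mu)\le\frac{\mu(\bar\mu-\mu)}{n^{1+\theta}}.
\end{equation}
Its expected cost is $O(nJd)$ operations. When $n\ge n_0$, its expected cost is only $O(n(\log J)^C)$.
\end{theorem}
\begin{proof}
The Appendix deduces this from Theorem~\ref{thm:one} below.
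\end{proof}

The coefficient of variation $\cv(\hat\mu)=\var(\hat\mu)^{1/2}/\mu$ therefore satisfies
\begin{equation}\label{eq:cv}
\cv(\hat\mu)^2\le\frac{\bar\mu/\mu-1}{n^{1+\theta}}\le\frac{J-1}{n^{1+\theta}},
\end{equation}
however rare the event is.
Running the algorithm with $8n$ in place of $n$ gives $\cv(\hat\mu)^2\le(J+J^{-1}-2)/(4n^{1+\theta})$.
This is the other bound of \cite{omc}, with the same improvement in the rate.
Next we express the result as the cost of a given accuracy.

\begin{corollary}\label{cor:eps}
Let $0<\epsilon<1$.
\begin{compactenum}[\quad a)]
\item An unbiased estimate of $\mu$ with $\cv\le\epsilon$ can be computed at expected cost
$$O(\epsilon^{-2+\theta})+2^{O((\log J)^2\log d)}.$$
\item Let $\theta'=c/(2(\log J)^2)$. An estimate that is within $\epsilon\mu$ of $\mu$ with probability at least $3/4$ can be computed at expected cost $O(Jd\,\epsilon^{-2+\theta'})$.
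\end{compactenum}
\end{corollary}
\begin{proof}
Take $n=\lceil\max\{n_0,(4J/\epsilon^2)^{1/(1+\theta)}\}\rceil$.
Then $\cv(\hat\mu)\le\epsilon/2$ by~\eqref{eq:cv}.
Since $\theta\le1/3$, we have $2/(1+\theta)\le2-3\theta/2$, and the cost is
\begin{equation}\label{eq:epscost}
O\bigl((n_0+J\epsilon^{-2+3\theta/2})(\log J)^C\bigr).
\end{equation}
If $\epsilon^{-\theta/2}\ge J^2$, then the second term of~\eqref{eq:epscost} is $O(\epsilon^{-2+\theta})$.
If not, then $1/\epsilon\le J^{4/\theta}=2^{O((\log J)^2\log d)}$. This proves a).

For b), suppose first that $\log(1/\epsilon)\le C(\log J)^2$.
Then $\epsilon^{-\theta'}=O(1)$ and the $O(Jd\epsilon^{-2})$ algorithm of \cite{klm} is enough.
Otherwise we use $\hat\mu$ and Chebyshev's inequality.
Now $n_0\le1/\epsilon$, so the first term of~\eqref{eq:epscost} is $O(J/\epsilon)$. Also
$$d\,\epsilon^{-\theta}\ge2^{\log d+cC\log J/\log d}\ge2^{2\sqrt{cC\log J}},$$
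so $(\log J)^C\epsilon^\theta=O(d)$.
Because $\theta'\le\theta/2$, the second term is $O(Jd\,\epsilon^{-2+\theta'})$.
\end{proof}

\subsection{General Gaussians}\label{sec:general}

Half-spaces for a $\dnorm(\eta,\Sigma)$ vector are put in the form~\eqref{eq:problem} by an affine change of variables, at a one-time cost of $O(d^3+Jd^2)$.
If $d>J$, we can write the $\omega_j$ in an orthonormal basis of their span, at cost $O(J^2d)$.
A one-dimensional problem can be given a second, unused, coordinate.

\subsection{Sampling algorithm}\label{sec:algorithm}

Following \cite{kl}, we assign each point of the union to the first event that contains it.
Let $\Pi_j=I-\omega_j\omega_j^\tran$ and $y_j(u)=-\Phi^{-1}(uP_j)$.
For independent $u\sim\dustd(0,1)$ and $\bsz\sim\dnorm(0,I)$, the vector $y_j(u)\omega_j+\Pi_j\bsz$ has the distribution of $\bsx$ given $H_j$. Define
$$f_{j,u}(\bsz)=\one\bigl\{y_j(u)\omega_j+\Pi_j\bsz\in\cup_{i<j}H_i\bigr\},\quad h_j(u)=\e(f_{j,u}(\bsz)),$$
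and $q_j=\int_0^1h_j(u)\rd u$.
Then $P_jq_j$ is the probability that $H_j$ and some earlier event both occur, and so
\begin{equation}\label{eq:first}
\bar\mu-\mu=\sum_{j=1}^JP_jq_j.
\end{equation}
We stratify $u$, after the change of variable $u=\psi(v)=3v^2-2v^3$, and estimate $h_j(u)$ from pairs of net points.

The algorithm has one parameter, a batch size $t\ge J^{900}$ which is a power of $2$.
Let $\beta\in(0,1]$ be the absolute constant of Lemma~\ref{lem:smooth} below, and put $r=\lceil(\log t)/\beta\rceil$.
Let $M=2^m$ be the smallest power of $2$ with $M\ge6(3d)^r$. Note that $M\ge t$.

A \emph{net} consists of $M$ points $\bsz_a\in\real^d$ indexed by $a\in\{0,1\}^m$.
For $1\le i\le d$ and $1\le k\le r$, draw $\bsk_{ik}\in\{0,1\}^m$ and $\sigma_{ik}\in\{0,1\}$ uniformly, and draw $\xi_{ai}\sim\dustd(0,1)$, all independently.
Coordinate $i$ of $\bsz_a$ is
$$z_{ai}=\Phi^{-1}\Bigl(\,\sum_{k=1}^r2^{-k}\bigl((\bsk_{ik}^\tran a+\sigma_{ik})\bmod2\bigr)+2^{-r}\xi_{ai}\Bigr).$$
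A finite set $A\subset\{1,\dots,d\}\times\{1,2,\dots\}$ has weight
$$w(A)=\sum_{i=1}^d\max\{k\mid(i,k)\in A\},$$
where an empty maximum is $0$.
The net is \emph{good} if $\sum_{(i,k)\in A}\bsk_{ik}\not\equiv0\pmod2$ for every $A$ with $1\le w(A)\le r$.
To get a good net we check these conditions and redraw until they hold.

Split the $M$ indices into $M/t$ fixed batches of size $t$.
Let $\mathcal B$ be the set of the $Mt$ ordered pairs $(a,b)$ with $a$ and $b$ in the same batch. Finally, put
$$K=J^2Mt,\quad K_j=\Bigl\lceil K\Bigl(\frac{P_j}{\bar\mu}+\frac1J\Bigr)\Bigr\rceil\quad\text{and}\quad N=KMt=(JMt)^2.$$
For each $j=1,\dots,J$ and $k=1,\dots,K_j$, carry out these steps independently:
\begin{compactenum}[\quad1)]
\item Draw $v_{jk}$ uniformly from $((k-1)/K_j,\,k/K_j)$ and set $u=\psi(v_{jk})$.
\item Draw two independent good nets $(\bsz_a)$ and $(\bsz'_b)$.
\item In each batch, use Lemma~\ref{lem:count} below to estimate how many of the $t^2$ pairs have $f_{j,u}((\bsz_a+\bsz'_b)/\sqrt2)=1$.
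\item Let $\hat h_{jk}$ be the sum of those estimates divided by $Mt$.
\end{compactenum}
The output is
\begin{equation}\label{eq:est}
\hat\mu_t=\bar\mu-\sum_{j=1}^JP_j\hat q_j,\quad\text{where}\quad\hat q_j=\frac1{K_j}\sum_{k=1}^{K_j}\psi'(v_{jk})\hat h_{jk}.
\end{equation}
For $n\ge n_0$, the estimate in Theorem~\ref{thm:main} is an average of independent copies of $\hat\mu_t$.
For $n<n_0$, the factor $n^\theta$ is bounded and we simply run ALOE.

\section{Sampling properties}\label{sec:properties}

Here we state four lemmas and their consequence for $\hat\mu_t$. All are proved in the Appendix.
Norms and inner products of functions refer to $\dnorm(0,I)$.

For $\bsz\in\real^d$, let $b_{ik}(\bsz)$ be the $k$th binary digit of $\Phi(z_i)$.
The Walsh functions $W_A=\prod_{(i,k)\in A}(-1)^{b_{ik}}$ form an orthonormal basis of $L^2$.
Averaging over one of our two summands is the operator
$$Tf(\bsz)=\e\bigl(f((\bsz+\bsz')/\sqrt2)\bigr),\quad\bsz'\sim\dnorm(0,I).$$
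The first lemma says that $Tf$ has geometrically decaying Walsh mass, at a rate that depends on neither $f$ nor $d$.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $\beta\in(0,1]$ such that for every $d\ge1$ and $f\in L^2$,
$$\sum_{A\ne\emptyset}2^{\beta w(A)}\langle Tf,W_A\rangle^2\le\var(f).$$
\end{lemma}

A good net integrates the Walsh functions of weight at most $r$ exactly.
As a result the $Mt$ pairs in $\mathcal B$, which are made from only $2M$ points, behave like $Mt$ independent samples.

\begin{lemma}\label{lem:pairs}
A net is good with probability at least $1/2$.
For two independent good nets and any $f\in L^2$, the average
$$\bar f=\frac1{Mt}\sum_{(a,b)\in\mathcal B}f\Bigl(\frac{\bsz_a+\bsz'_b}{\sqrt2}\Bigr)$$
satisfies $\e(\bar f)=\e(f)$ and $\var(\bar f)\le12\var(f)/(Mt)$.
\end{lemma}

Lemma~\ref{lem:pairs} holds for any integrand. The half-spaces matter when we come to compute $\bar f$.
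We have $f_{j,u}((\bsz_a+\bsz_b')/\sqrt2)=1$ exactly when $\alpha_{ai}\ge\alpha'_{bi}$ for some $i<j$, where
\begin{equation}\label{eq:split}
\alpha_{ai}=\frac{\omega_i^\tran\Pi_j\bsz_a}{\sqrt2}\quad\text{and}\quad
\alpha'_{bi}=\tau_i-y_j(u)\,\omega_i^\tran\omega_j-\frac{\omega_i^\tran\Pi_j\bsz'_b}{\sqrt2}.
\end{equation}
For $i\ge j$ we set $\alpha_{ai}=0$ and $\alpha'_{bi}=1$.
We write $\plog(t)$ for $O((\log t)^{C'})$ with some absolute $C'$, and put
$$\gamma=\frac1{450\log J}.$$

\begin{lemma}\label{lem:count}
Let $t\ge J^{900}$ be a power of $2$, and let real numbers $\alpha_{ai}$ and $\alpha'_{bi}$ be given for $1\le a,b\le t$ and $1\le i\le J$.
Let $V$ be the number of pairs $(a,b)$ with $\alpha_{ai}\ge\alpha'_{bi}$ for some $i$.
In $t^{2-\gamma}\plog(t)$ operations one can compute a random $\hat V$ with $\e(\hat V)=V$ and $\var(\hat V)\le V/t$.
\end{lemma}

The last lemma controls the stratification of $u$.
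The change of variable $\psi$ produces the factor $\sqrt q$, which is what keeps $\bar\mu-\mu$ in the variance bound when the events barely overlap.

\begin{lemma}\label{lem:strat}
Let $h:(0,1)\to[0,1]$ be such that each set $\{u\mid h(u)\le\lambda\}$ is an interval, possibly empty, and let $q=\int_0^1h(u)\rd u$.
For any integer $L\ge1$ and any points $v_k\in((k-1)/L,k/L)$,
$$\Bigl|\frac1L\sum_{k=1}^L\psi'(v_k)h(\psi(v_k))-q\Bigr|\le\frac{17\sqrt q}L.$$
\end{lemma}

Together the lemmas show that $\hat\mu_t$ meets the bound~\eqref{eq:aloe} for order $N$ samples, using $o(N)$ operations as $t\to\infty$.

\begin{theorem}\label{thm:one}
The estimate~\eqref{eq:est} satisfies
$$\e(\hat\mu_t)=\mu\quad\text{and}\quad\var(\hat\mu_t)\le\frac{309\,\mu(\bar\mu-\mu)}N.$$
Its expected cost is $Nt^{-\gamma}\plog(t)$.
\end{theorem}

The two logarithms in $\theta$ can now be seen.
The counting saves a factor of $t^\gamma$, with $\gamma$ of order $1/\log J$.
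The nets need $N=t^{O(\log d)}$.

\section{Comparisons}\label{sec:comparisons}

Table~\ref{tab:cost} lists bounds that hold for every instance of~\eqref{eq:problem}.
The bound in Corollary~\ref{cor:eps}b is never larger in order than that of \cite{klm}, and its exponent is strictly smaller.
Once $\log(1/\epsilon)$ exceeds a constant multiple of $(\log J)^2\log d$, Corollary~\ref{cor:eps}a also removes the factor $Jd$.

\begin{table}[t]\centering
\begin{tabular}{ll}
\toprule
Method & Operations\\
\midrule
ALOE \citep{omc} & $O(J^2d\,\epsilon^{-2})$\\
\cite{klm} & $O(Jd\,\epsilon^{-2})$\\
Corollary~\ref{cor:eps}b & $O(Jd\,\epsilon^{-2+\theta'})$\\
Corollary~\ref{cor:eps}a & $O(\epsilon^{-2+\theta})+2^{O((\log J)^2\log d)}$\\
\bottomrule
\end{tabular}
\caption{\label{tab:cost}
Worst case cost of relative error $\epsilon$, with probability $3/4$, for $J$ Gaussian half-spaces in $d\le J$ dimensions.}
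\end{table}

\subsection{Methods for unions of events}

Optimized mixture weights \citep{ho} and further inclusion-exclusion terms \citep{alr} can greatly reduce the variance of one sample, but the variance of the average is still proportional to $1/n$.
The lower bound of \cite{blnrw} shows that some structure is needed to do better than $J\epsilon^{-2}$.
So Theorem~\ref{thm:main}, unlike~\eqref{eq:aloe}, cannot be extended to arbitrary events given by queries.
Those authors get around their own lower bound for axis-parallel boxes in fixed dimension, at cost $O((J+\epsilon^{-2})(\log J)^{2d+1})$. The exponent of $\epsilon$ there remains $-2$.

\subsection{Methods that improve the rate}

For indicators of sets with a regular boundary, \cite{hw} show that scrambled nets have variance $O(n^{-1-1/(2d-1)+\delta})$ for any $\delta>0$.
The implied constant depends on $d$ and on the set.
That is a better exponent than ours when $d$ is small.
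When $d$ is large and $J$ is polynomial in $d$, their gain is of order $1/d$ while ours is of order $1/(\log d)^2$, and~\eqref{eq:main} has no hidden constant.

\cite{cclz} obtain costs below $\epsilon^{-2}$ for spin systems on graphs of bounded degree.
One of their methods also simulates many samples in sublinear time, by aggregating the runs of a local sampler.
\cite{barv} gives deterministic approximations to Gaussian integrals whose factors each involve few coordinates and interact weakly.
Neither kind of locality is available in~\eqref{eq:problem}.
We know of no earlier bound for general Gaussian half-spaces that gains more than order $1/d$ in the exponent.

\section{Discussion}\label{sec:discussion}

We have shown that the union of $J$ Gaussian half-spaces can be estimated without bias at variance rate $n^{-1-c/(\log J\log d)}$, uniformly over the geometry and the rarity of the events.

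The result has limits.
The constants have not been optimized, and the counting step relies on fast rectangular matrix multiplication.
For a grid with $J=5772$ and $d=326$, as in \cite{omc}, the threshold $n_0$ is far beyond any feasible computation, so ALOE remains the method to use.
Also, it is the upper bound in~\eqref{eq:aloe} that we improve.
The exact variance of ALOE can be well below that bound, and it is zero when all of the events coincide.
Finally, $\hat\mu_t$ need not lie in $[\bar\mu/J,\bar\mu]$.
Projecting it onto that interval can only reduce its error, but may add bias.

We do not know whether either logarithm in $\theta$ is necessary.
In particular, it is open whether a cost of $\mathrm{poly}(J)\,\epsilon^{-2+c}$ is possible for an absolute constant $c>0$.

\section*{Appendix: Proofs}

We use three published results, in the following forms.
\begin{compactenum}[\quad i)]
\item Hypercontractivity \citep{nel}: $\Vert Tf\Vert_3\le\Vert f\Vert_2$.
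\item If $F(y,\bsz)$ is log-concave, then $\int F(y,\bsz)\rd\bsz$ is log-concave in $y$ \citep{prek}.
\item An $R\times R^{0.17}$ matrix can be multiplied by an $R^{0.17}\times R$ matrix in $R^2\plog(R)$ arithmetic operations, over any finite field of size polynomial in $R$.
This is due to \cite{copp}; see Lemma 2.3 of \cite{wil} for this form.
\end{compactenum}

\subsection*{Proof of Lemma~\ref{lem:smooth}}

First take $d=1$, $\e(f)=0$ and $\Vert f\Vert_2=1$, and let $g=Tf$.
The operator $T$ multiplies the Hermite component of degree $k$ by $2^{-k/2}$. Therefore
$$\Vert g\Vert_2^2\le\frac12\quad\text{and}\quad\Vert g'\Vert_2^2\le\max_{k\ge1}k2^{-k}=\frac12.$$
Also $\Vert g\Vert_3\le1$ by i).
Cut $\real$ into $2^k$ intervals of equal Gaussian probability, and let $g_k$ be the function obtained by averaging $g$ over each of them.
It is the projection of $g$ on the Walsh functions of weight at most $k$. We claim that
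\begin{equation}\label{eq:tail}
\Vert g-g_k\Vert_2^2\le3\cdot2^{-k/6},\quad k\ge0.
\end{equation}

This is clear for $k=0$. For $k\ge1$ let $\eta=2^{-\lceil k/2\rceil}$, which is a multiple of $2^{-k}$.
Call an interval central if $\eta\le\Phi\le1-\eta$ on it.
Let $\varphi$ be the standard Gaussian density.
The function $\varphi(\Phi^{-1}(u))$ is concave, so it is at least $\sqrt{2/\pi}\min(u,1-u)$.
On a central interval $G$ we thus have $\varphi^2\ge2\eta^2/\pi$. By the Cauchy--Schwarz inequality,
$$\sup_G|g-g_k|^2\le\Bigl(\int_G|g'|\Bigr)^2\le\int_G\frac1\varphi\,\int_G(g')^2\varphi\le\frac{\pi2^{-k}}{2\eta^2}\int_G(g')^2\varphi.$$
Each interval has probability $2^{-k}$, and $\eta^{-2}\le2^{k+1}$.
So the central intervals contribute at most $(\pi/2)2^{-k}$ to the left side of~\eqref{eq:tail}.
The other intervals have total probability $2\eta$.
They contribute at most the Gaussian integral of $g^2$ over them.
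By H\"older's inequality, that is at most $\Vert g\Vert_3^2(2\eta)^{1/3}\le2^{1/3}2^{-k/6}$.
Since $\pi/2+2^{1/3}<3$, the claim follows.

The Walsh mass of $g$ at weight exactly $k$ is at most $\Vert g-g_{k-1}\Vert_2^2$. Hence
$$\sum_{A\ne\emptyset}2^{\beta w(A)}\langle g,W_A\rangle^2\le\frac12+3\sum_{k\ge1}(2^{\beta k}-1)2^{-(k-1)/6}.$$
The last sum tends to $0$ as $\beta\downarrow0$. Fix $\beta\in(0,1]$ for which the right side is at most $1$.

Still with $d=1$, define $\mathcal Lf=\sum_A2^{\beta w(A)/2}\langle Tf,W_A\rangle W_A$.
This operator fixes the constants, and it maps the functions of mean zero into themselves with norm at most $1$.
So it is a contraction of $L^2$, and so is its tensor power $\mathcal L^{\otimes d}$. In $d$ dimensions,
$$\langle\mathcal L^{\otimes d}f,W_A\rangle=2^{\beta w(A)/2}\langle Tf,W_A\rangle.$$
This holds for products of univariate functions, because $T$ and $W_A$ factor over the coordinates while $w$ adds.
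It extends to all $f$ by linearity and continuity.
Applying the contraction to $f-\e(f)$ completes the proof. \qed

\subsection*{Proof of Lemma~\ref{lem:pairs}}

In one coordinate there are $2^{k-1}$ sets of weight $k\ge1$. With $\zeta=1/(3d)$,
$$\sum_A\zeta^{w(A)}=\Bigl(1+\frac\zeta{1-2\zeta}\Bigr)^d\le\Bigl(1+\frac1d\Bigr)^d\le3.$$
So at most $3(3d)^r\le M/2$ sets have $w(A)\le r$.
For each nonempty one, the sum $\sum_{(i,k)\in A}\bsk_{ik}$ vanishes modulo $2$ with probability $1/M$.
A net is therefore good with probability at least $1/2$.
In a good net,
\begin{equation}\label{eq:exact}
\sum_aW_A(\bsz_a)=\pm\sum_a(-1)^{\sum_{(i,k)\in A}\bsk_{ik}^\tran a}=0,\quad1\le w(A)\le r.
\end{equation}
For any fixed values of the $\bsk_{ik}$, the $\sigma_{ik}$ and $\xi_{ai}$ make each $\bsz_a\sim\dnorm(0,I)$.
The two nets are independent, so $\bar f$ is unbiased.

For the variance, let $g=Tf-\e(f)$ and define $e$ by the Hoeffding decomposition
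$$f\Bigl(\frac{\bsz+\bsz'}{\sqrt2}\Bigr)=\e(f)+g(\bsz)+g(\bsz')+e(\bsz,\bsz').$$
Then $e$ has mean zero in each argument when the other is held fixed, and $\Vert e\Vert_2^2\le\var(f)$.
Let $g_>$ be the part of $g$ made of Walsh functions of weight greater than $r$.
By Lemma~\ref{lem:smooth}, $\Vert g_>\Vert_2^2\le2^{-\beta r}\var(f)\le\var(f)/t$.
Every index appears in $t$ pairs of $\mathcal B$ on each side.
So by~\eqref{eq:exact}, when both nets are good, $\bar f-\e(f)$ equals
$$\Delta=\frac1M\sum_ag_>(\bsz_a)+\frac1M\sum_bg_>(\bsz'_b)+\frac1{Mt}\sum_{(a,b)\in\mathcal B}e(\bsz_a,\bsz'_b).$$

We first bound $\e_0(\Delta^2)$, where $\e_0$ refers to two independent nets that are not required to be good.
For $a\ne\tilde a$, the bits $\bsk_{ik}^\tran a+\sigma_{ik}$ and $\bsk_{ik}^\tran\tilde a+\sigma_{ik}$, taken modulo $2$, are independent and uniform.
These pairs of bits are also independent over $(i,k)$.
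Thus under $\e_0$ the points of each net are pairwise independent.

It follows that all of the summands of $\Delta$ are uncorrelated.
For two $g_>$ terms this is immediate.
For a $g_>$ term and an $e$ term, integrate over the net that the $g_>$ term does not use.
Two distinct $e$ terms use different points of one of the nets, and we condition on the other net. Therefore
$$\e_0(\Delta^2)=\frac{2\Vert g_>\Vert_2^2}M+\frac{\Vert e\Vert_2^2}{Mt}\le\frac{3\var(f)}{Mt}.$$
Both nets are good with probability at least $1/4$.
Conditioning on that event multiplies the mean of $\Delta^2$ by at most $4$. \qed

\subsection*{Proof of Lemma~\ref{lem:count}}

We refer to the indices $a$ as rows and the indices $b$ as columns, and call the pairs counted by $V$ hits.
A \emph{pattern} is a function $E(a,b)$ obtained by giving each row and each column a label, and setting $E(a,b)=1$ if the labels agree and $E(a,b)=0$ otherwise.
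A product of patterns is a pattern, whose labels are tuples.

\paragraph{Comparisons as patterns.}
For each $i$, sort the $2t$ numbers $\alpha_{ai}$ and $\alpha'_{bi}$, placing row values above column values in a tie.
Replace them by their distinct ranks, which have $B=1+\log t$ binary digits.
Now $\alpha_{ai}\ge\alpha'_{bi}$ exactly when the row has the larger rank.
That happens exactly when there is a position $k$, necessarily unique, such that the first $k-1$ digits agree and digit $k$ is $1$ for the row and $0$ for the column.

For a fixed $k$ this condition is a pattern.
The label is the string of the first $k-1$ digits, except that rows with the wrong $k$th digit get one special label and columns with the wrong $k$th digit get another.
So $\one\{\alpha_{ai}\ge\alpha'_{bi}\}$ is a sum of $B$ patterns. By symmetry, so is $\one\{\alpha_{ai}<\alpha'_{bi}\}$.

If $\log t\ge J^2$, expand $\prod_i\one\{\alpha_{ai}<\alpha'_{bi}\}$ as a sum of $B^J\le(1+\log t)^{\sqrt{\log t}}$ patterns.
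Each can be summed over all pairs by sorting its labels, in $t\,\plog(t)$ operations.
This gives $V$ exactly at cost $O(t^{3/2})$.

From now on $\log t<J^2$, so $B\le J^2$.
We have $D=JB\le J^3$ patterns $E_1,\dots,E_D$, and $(a,b)$ is a hit if and only if at least one of them equals $1$ there.

\paragraph{Parameters.}
Define $s$ and $\ell$ by
$$\log s=\Bigl\lfloor\frac{\log t}{900\log J}\Bigr\rfloor\ge1\quad\text{and}\quad\ell=6\log s+1.$$
Let $Q$ be the number of sets $Y\subseteq\{1,\dots,D\}$ with $1\le|Y|\le\ell$. Then
\begin{equation}\label{eq:sizes}
s\le t^{1/900},\quad Q\le D^\ell\le J^{21\log s}\le t^{21/900}\quad\text{and}\quad t^2/s^2\le4t^{2-\gamma}.
\end{equation}
Split the rows into groups of $s$ and do the same for the columns.
This splits the pairs into $(t/s)^2$ cells $\Gamma$ of size $s\times s$.
Let $V_\Gamma$ be the number of hits in $\Gamma$.

\paragraph{Parities.}
For $X\subseteq\{1,\dots,D\}$, put
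$$Z_\Gamma(X)=\sum_{(a,b)\in\Gamma}\Bigl(\,\sum_{i\in X}E_i(a,b)\bmod2\Bigr)\in[0,s^2].$$
If $X$ is a uniform random subset, the parity is a fair bit at a hit and is $0$ elsewhere. So $\e(Z_\Gamma(X))=V_\Gamma/2$.

We claim that for any $s^4$ given subsets $X_1,\dots,X_{s^4}$, the totals $Z_\Gamma=\sum_\rho Z_\Gamma(X_\rho)$ can be computed for all cells in $(t/s)^2\plog(t)$ operations.
Since $0\le Z_\Gamma\le s^6<2^\ell$, it is enough to find them modulo $2^\ell$.
For an integer $p\ge0$,
$$p\bmod2=\frac{1-(1-2)^p}2=\sum_{k\ge1}(-2)^{k-1}\binom pk,$$
and the terms with $k>\ell$ are divisible by $2^\ell$.
For $p=\sum_{i\in X}E_i(a,b)$, the coefficient $\binom pk$ is the sum of the patterns $E_Y=\prod_{i\in Y}E_i$ at $(a,b)$, over $Y\subseteq X$ with $|Y|=k$. Hence
\begin{equation}\label{eq:mod}
Z_\Gamma\equiv\sum_{1\le|Y|\le\ell}c_Y\sum_{(a,b)\in\Gamma}E_Y(a,b)\pmod{2^\ell},
\end{equation}
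where $c_Y\in[0,2^\ell)$ is the residue of $(-2)^{|Y|-1}\#\{\rho\mid Y\subseteq X_\rho\}$.
Finding the $c_Y$ and sorting the labels of all the $E_Y$ takes $Qt\,\plog(t)$ operations.

Call a label of $E_Y$ frequent if more than $t/(Qs^2)$ rows carry it.
A column with an infrequent label matches at most $t/(Qs^2)$ rows.
So over all $Y$ there are at most $t^2/s^2$ matches with infrequent labels.
We list them and add $c_Y$ to the appropriate cell for each one.

Each $E_Y$ has at most $Qs^2$ frequent labels, and their contribution to~\eqref{eq:mod} is a matrix product.
The inner index runs over the pairs consisting of a set $Y$ and one of its frequent labels.
The left factor holds $c_Y$ times the number of rows with that label in a given row group.
The right factor holds the number of columns with that label in a given column group.
The outer dimensions are $t/s$. By~\eqref{eq:sizes}, the inner dimension is at most
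$$Q^2s^2\le t^{44/900}\le(t/s)^{0.17}.$$
The entries of the product are nonnegative integers no larger than $Q2^\ell s^2=2Qs^8<t$.
We may therefore compute it modulo a prime between $t$ and $2t$, which a sieve finds in $t\,\plog(t)$ operations.
By iii) the product costs $(t/s)^2\plog(t)$.
Forming the factors, and all of the sorting, costs only $t^{1.05}\plog(t)$. This proves the claim.

\paragraph{Rounding.}
Apply the claim $L=\lceil8\ln(8t^5)\rceil$ times, with $Ls^4$ independent uniform subsets in all.
Let $\tilde V_\Gamma\in[0,2s^2]$ be the nearest integer to twice the average of the $Ls^4$ values $Z_\Gamma(X)$.
If $V_\Gamma=0$ then $\tilde V_\Gamma=0$. In any case, Hoeffding's inequality gives
$$\Pr(\tilde V_\Gamma\ne V_\Gamma)\le2\exp\Bigl(-\frac{2Ls^4(1/4)^2}{s^4}\Bigr)\le\frac1{4t^5}.$$
To remove the bias, choose one cell $\Gamma^*$ uniformly at random, find $V_{\Gamma^*}$ directly at cost $O(s^2J)$, and return
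$$\hat V=\sum_\Gamma\tilde V_\Gamma+(t/s)^2(V_{\Gamma^*}-\tilde V_{\Gamma^*}).$$
Given the subsets, $\hat V$ has mean $V$. At most $V$ cells contain a hit, so
$$\var(\hat V)\le\frac{t^2}{s^2}\sum_\Gamma\e\bigl((V_\Gamma-\tilde V_\Gamma)^2\bigr)\le\frac{t^2}{s^2}\cdot V\cdot\frac{4s^4}{4t^5}\le\frac Vt.$$
The total cost is $(t/s)^2\plog(t)$, which is $t^{2-\gamma}\plog(t)$ by~\eqref{eq:sizes}. \qed

\subsection*{Proof of Lemma~\ref{lem:strat}}

A Riemann sum with $L$ equal cells has error at most $1/L$ times the total variation of the integrand.
Suppose first that $h$ is the indicator of an interval of length $a$ starting at $0$.
Since $\psi(v)\ge v^2$, the integrand $\psi'(v)h(\psi(v))$ agrees with $\psi'$ up to some point $v_0\le\sqrt a$ and then drops to $0$.
We have $|\psi''|\le6$ and $\psi'(v_0)\le6v_0$, so its total variation is at most $12\sqrt a$.
The same bound holds for an interval of length $a$ ending at $1$, because $\psi(1-v)=1-\psi(v)$.

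In general $h=\int_0^1\one\{h>\lambda\}\rd\lambda$.
Each set $\{h>\lambda\}$ is a disjoint union of one interval of each kind, either of which may be empty.
Let $q(\lambda)$ be their total length.
The error for that set is at most $12\sqrt{2q(\lambda)}/L\le17\sqrt{q(\lambda)}/L$.
Finally, $\int_0^1\sqrt{q(\lambda)}\rd\lambda\le\sqrt q$ by Jensen's inequality. \qed

\subsection*{Proof of Theorem~\ref{thm:one}}

Condition on $v_{jk}$ and write $h=h_j(\psi(v_{jk}))$.
By Lemmas~\ref{lem:pairs} and~\ref{lem:count}, $\hat h_{jk}$ has mean $h$.
Its variance has one part from the nets and one from the counting.
The first is at most $12h(1-h)/(Mt)$.
The expected total number of hits is $Mth$ and the batches are counted independently, so the second is at most $h/(Mt^2)$. Thus
\begin{equation}\label{eq:within}
\var(\hat h_{jk}\mid v_{jk})\le\frac{12h(1-h)+h/t}{Mt}.
\end{equation}
For any bounded measurable $F$,
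\begin{equation}\label{eq:change}
\frac1{K_j}\sum_{k=1}^{K_j}\e\bigl(\psi'(v_{jk})F(\psi(v_{jk}))\bigr)=\int_0^1F(u)\rd u.
\end{equation}
Taking $F=h_j$ shows that $\e(\hat q_j)=q_j$, and then $\e(\hat\mu_t)=\mu$ by~\eqref{eq:first}.

The set of $(y,\bsz)$ for which $y\omega_j+\Pi_j\bsz$ avoids all of $H_1,\dots,H_{j-1}$ is convex.
By ii), $1-h_j(u)$ is a log-concave function of $y_j(u)$.
Since $y_j$ is monotone, $h_j$ satisfies the hypothesis of Lemma~\ref{lem:strat}.
So the conditional mean of $\hat q_j$, given all of the $v_{jk}$, has variance at most $289q_j/K_j^2$.
To bound the expected conditional variance we use~\eqref{eq:within}, $\psi'\le3/2$, equation~\eqref{eq:change} and the concavity of $h(1-h)$. The result is
$$\var(\hat q_j)\le\frac{289q_j}{K_j^2}+\frac{18q_j(1-q_j)+3q_j/(2t)}{K_jMt}.$$
The $\hat q_j$ are independent.
By construction $P_j/K_j\le\bar\mu/K$ and $K_j\ge JMt$, and we also have $t\ge J$. Therefore
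$$\var(\hat\mu_t)\le\frac{\bar\mu}N\sum_{j=1}^JP_j\Bigl(\frac{291q_j}J+18q_j(1-q_j)\Bigr).$$
By~\eqref{eq:first} and $\bar\mu\le J\mu$, the first term contributes at most $291\mu(\bar\mu-\mu)/N$.
The $q_j$ have mean $1-\mu/\bar\mu$ under the weights $P_j/\bar\mu$.
So by Jensen's inequality the second term contributes at most $18\mu(\bar\mu-\mu)/N$.
This proves the variance bound.

For the cost, fix $(j,k)$. Both $r$ and $m$ are $\plog(t)$, because $d\le J\le t$.
Drawing a net and checking its at most $M/2$ conditions takes $Md\,\plog(t)$ operations, and each net needs at most two attempts on average.
The numbers~\eqref{eq:split} take $O(MJd)$ operations, and $Jd\le t^{1/2}$.
The $M/t$ uses of Lemma~\ref{lem:count} take $Mt^{1-\gamma}\plog(t)$ operations, which dominates the other terms.
There are $\sum_jK_j\le3K$ choices of $(j,k)$, and $KMt=N$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

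We have $M\le12(3d)^r$, $r\le1+(\log t)/\beta$ and $J\le t$.
So there is an absolute $C_1\ge1$ with $N=(JMt)^2\le t^{C_1\log d}$.
Let $C_2$ be the exponent of $\log t$ in the cost in Theorem~\ref{thm:one}. Set
$$c=\frac1{900C_1}\quad\text{and}\quad C=\max(901C_1,C_2).$$

If $n<n_0$, then $n^\theta\le2^{cC}$.
ALOE with $\lceil n^{1+\theta}\rceil=O(n)$ samples then satisfies~\eqref{eq:main}, by~\eqref{eq:aloe}, and it costs $O(nJd)$.

If $n\ge n_0$, let $t$ be the largest power of $2$ with $t\le n^{1/(C_1\log d)}$.
Then $N\le n$, and $2t>J^{901}$, so that $t\ge J^{900}$. Moreover
$$n^\theta=\bigl(n^{1/(C_1\log d)}\bigr)^{\gamma/2}\le2t^{\gamma/2}.$$
Let $\hat\mu$ be the average of $\lceil309n^{1+\theta}/N\rceil$ independent copies of $\hat\mu_t$.
Theorem~\ref{thm:one} gives~\eqref{eq:main}.
Because $N\le n$, the number of copies is $O(n^{1+\theta}/N)$, and the expected cost is
$$O\bigl(n^{1+\theta}t^{-\gamma}(\log t)^{C_2}\bigr)=O\bigl(n\,t^{-\gamma/2}(\log t)^{C_2}\bigr)=O(n\gamma^{-C_2}).$$
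The last step maximizes over $t$.
This cost is $O(n(\log J)^C)$, and hence also $O(nJd)$. \qed

\end{document}
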